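# Objective-Independent Chordal Decompositions Need Exponentially Many Linking Variables to Match Any Strengthening of the Max-Cut SDP

Claude

*Autonomous unpublished manuscript*

**Abstract** The semidefinite relaxation of the max-cut problem splits along the cliques of a chordal pattern without loss. Two cliques with $s$ common vertices are then linked by only $O(s^2)$ variables. We prove that no strengthening of this relaxation that is closed under taking principal submatrices has such a decomposition. On block-arrow patterns, a decomposition that matches the strengthened bound for all objectives needs $2^s/\mathrm{poly}(s)$ linking variables, even if each clique is treated exactly. The linking variables may be expectations of arbitrary functions of the separator, provided they are chosen before the objective. For patterns with large blocks, arbitrary convex couplings are allowed. The threshold is sharp up to the polynomial factor. Below it, a decomposition closes an arbitrarily small part of the semidefinite gap on some instance, whereas $2^{s-1}$ variables per separator solve every instance exactly. For the triangle inequalities, the lower bound on the number of separator functions holds at every separator of every chordal pattern.

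**Keywords** Max-Cut · Chordal Decomposition · Semidefinite Relaxation · Lower Bounds

**Mathematics Subject Classification** 90C22 · 90C27 · 90C57

## 1 Introduction

This paper concerns upper bounds for the max-cut problem, written for a symmetric matrix $Q$ as

$$v(Q)=\max\{x^TQx : x\in\{-1,1\}^n\}. \tag{MC}$$

The basic bound [11] is the semidefinite relaxation

$$v_{\rm SDR}(Q)=\max\{Q\cdot X : X\succeq0,\ X_{ii}=1,\ i=1,\dots,n\}. \tag{SDR}$$

Two lines of work start from (SDR). The first makes it stronger. Exact solvers add the triangle inequalities $X_{ij}+X_{il}+X_{jl}\ge-1$ and their sign changes [13,17]. Further strength comes from exact subgraph constraints [10] or the Lasserre hierarchy [14]. We call these relaxations *dense*, since their constraints may involve any vertices.

The second line makes (SDR) cheaper. If the nonzero pattern of $Q$ lies in a chordal graph, then $X\succeq0$ can be replaced by one constraint per maximal clique without changing the bound [12,9,19]. The linear relaxation given by the triangle inequalities alone splits in the same way [4,3].

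Lu, Deng, Fang and Xing [15] bring the two lines together. Their relaxation (PR) imposes the exact max-cut polytope on each clique, and they prove that it is tight when any two cliques share at most three vertices. Their algorithm adds to (SDR) only the triangle inequalities that lie inside a clique. They point out that the omitted inequalities can still matter [15, Remark 4.1], and in their experiments the restriction is costly on block-arrow patterns.

The natural remedy is to let neighboring cliques share more than matrix entries. The sparse Lasserre hierarchy shares higher moments [21]. Sharing the whole distribution on a separator of size $s$ gives an exact formulation [20], with $2^{s-1}$ linking variables. The question is whether something much cheaper recovers the strength of a dense relaxation. One might expect so, because (SDR) with all triangle inequalities has polynomial size, and each of its two ingredients decomposes at no cost.

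Particular gluing schemes are known to fail. Sparse sum-of-squares bounds can be weaker than dense ones [16], and two $L_1$ metrics that agree on their overlap need not have a common $L_1$ extension [6]. These examples leave open other choices of linking variables. There are also exponential lower bounds in terms of treewidth on the size of exact formulations [1,8], but these do not address matching a relaxation of polynomial size. We know of no earlier lower bound for that task that allows arbitrary linking variables.

We answer the question negatively. Throughout, the decomposition may depend on the pattern but not on the objective. Remark 2.1 explains why this restriction is needed. The contributions are as follows.

1) Fix any instance $Q^0$ on $k+1\ge3$ vertices and any $\varepsilon>0$. On a block-arrow pattern with $k$ cliques and a separator of size $s$, take any decomposition linked by at most $c\,2^s/s^{2k+8}$ separator functions, where $c=c(Q^0,\varepsilon)$. We construct an instance with the same optimum and the same semidefinite bound as $Q^0$, on which the decomposition improves (SDR) by at most $\varepsilon$. One dense inequality makes (SDR) exact on this instance. With large blocks, the result extends to arbitrary convex couplings (Theorem 4.1). Thus every strict strengthening of (SDR) that is closed under principal submatrices is exponentially expensive to decompose (Corollary 4.1).

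2) On every chordal pattern, matching (SDR) with triangle inequalities requires $\Omega(2^s/s^{12})$ functions at every separator of size $s$ (Corollary 4.2). Moreover, the sparse Lasserre hierarchy can remain within $\varepsilon$ of (SDR) up to order $(1/4-o(1))s$, on instances with gap one that the dense hierarchy solves at order two (Corollary 4.3).

3) The instances above have total weight $O(s^2)$. On a special two-clique pattern, couplings with $o(2^{s/8})$ variables lose a constant fraction of the total weight against the dense Lasserre relaxation of order eight (Theorem 5.1).

The proof hides a vector in the separator through a random linear map. A perturbation with tiny second moment then makes everything about this vector, except its first two moments, invisible to the linking variables. The plan of combining a dual witness with a spectral estimate comes from the pattern matrix method [18]. Related ideas appear in bounded indistinguishability [5] and in lower bounds for linear relaxations [7].

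Section 2 defines the decompositions. Section 3 constructs distributions that they cannot tell apart, and Section 4 proves the lower bounds. Section 5 treats the loss relative to the total weight, and Section 6 concludes.

We write $\mathbb S(\mathcal G)$ for the symmetric matrices whose off-diagonal entries vanish outside the edges of a graph $\mathcal G$, and $X[C]$ for a principal submatrix. A *correlation matrix* is a feasible point of (SDR). A *cut matrix* is $xx^T$ for a sign vector $x$. We put $\operatorname{sgn}0=1$ and write $|t|$ for the Euclidean norm. For $f:\mathbb Z^k\to\mathbb R$, let

$$\|f\|_*=\sum_{t\in\mathbb Z^k}(1+|t|^2)\,|f(t)|.$$

## 2 Preliminary results on chordal decompositions

Let $\mathcal G$ be a connected chordal graph. Its maximal cliques $C_1,C_2,\dots$ can be arranged in a *clique tree*, in which the cliques containing any given vertex form a subtree [19]. The *separator* of a tree edge $e=[C_i,C_j]$ is $S_e=C_i\cap C_j$.

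**Definition 2.1 (Linking system)** A linking system $\Phi$ assigns to each edge $e$ of a clique tree a linear space $\Phi_e$ of real functions on $\{-1,1\}^{S_e}$. Each $\Phi_e$ contains the constants and all products $x_px_q$ with $p,q\in S_e$. The *size* of $\Phi$ is $\sum_e\dim\Phi_e$. For $Q\in\mathbb S(\mathcal G)$, its bound is

$$\begin{aligned}v_\Phi(Q)=\max\quad&Q\cdot X\\ \text{s.t.}\quad&\mu_i\text{ is a probability distribution on }\{-1,1\}^{C_i},\\&X[C_i]=\mathbb E_{\mu_i}\,xx^T\quad\text{for all }i,\\&\mathbb E_{\mu_i}\phi=\mathbb E_{\mu_j}\phi\quad\text{for all }e=[C_i,C_j],\ \phi\in\Phi_e.\end{aligned}$$

The smallest linking system gives the relaxation (PR) of [15]. Each clique carries a true distribution, so every valid cutting plane inside a clique is already satisfied.

**Lemma 2.1 ([12], Theorem 7)** *If a partial symmetric matrix is specified on the maximal cliques of a chordal graph and is positive semidefinite on each, then it has a positive semidefinite completion.*

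The next lemma is standard. Its second part is the junction tree construction [20].

**Lemma 2.2** *We have $v(Q)\le v_\Phi(Q)\le v_{\rm SDR}(Q)$. If each $\Phi_e$ is the space of even functions, which has dimension $2^{|S_e|-1}$, then $v_\Phi(Q)=v(Q)$.*

*Proof* Point masses give the first inequality, and Lemma 2.1 gives the second.

For the last assertion, symmetrize each $\mu_i$ under $x\mapsto-x$. This preserves $X$, and neighboring distributions now have equal marginals on their separator. Root the tree, sample the root clique, and sample each further clique conditionally on the separator with its parent. The resulting sign vector has all the prescribed marginals. Its expected objective is $Q\cdot X$, so $Q\cdot X\le v(Q)$. □

For $|S_e|\le3$, the constants and the products $x_px_q$ span all even functions. This recovers [15, Theorem 3.1].

**Definition 2.2 (Block-arrow pattern)** The chordal graph $\mathcal A(k,s,N)$ has $k$ maximal cliques $C_i=S\cup Z_i$. The sets $S,Z_1,\dots,Z_k$ are disjoint, $|S|=s$, and $|Z_i|=N$.

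On these patterns we also consider linking variables that need not be functions of the separator.

**Definition 2.3 (Convex coupling)** A convex coupling with $m$ variables on $\mathcal A(k,s,N)$ consists of convex sets $K_1,\dots,K_k$. The set $K_i$ consists of pairs formed by a symmetric matrix indexed by $C_i$ and a vector in $\mathbb R^m$. For every cut matrix $X$, there must be a $w$ with $(X[C_i],w)\in K_i$ for all $i$. The bound of the coupling is

$$v_K(Q)=\sup\{Q\cdot X:\ \text{there is a }w\text{ with }(X[C_i],w)\in K_i\text{ for all }i\}.$$

No symmetry or tractability is required of the sets $K_i$. They may be projections of formulations with any number of private variables. By Lemma 2.2, there is an exact coupling with $m=2^{s-1}$.

*Remark 2.1* Some independence from the objective is necessary for a lower bound. Suppose that there are two cliques and that $Q$ is known. Split the objective between them. Let $\phi(x_S)$ be the maximum of the first part over the private vertices of its clique. Adding this one function makes $v_\Phi(Q)=v(Q)$. It is, however, precisely the table that dynamic programming computes. Cutting planes inside the cliques may depend on $Q$ freely, since Definition 2.1 includes all of them.

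## 3 Distributions that the linking variables cannot tell apart

We first work with distributions on $\mathbb Z^k$, where $k\ge2$ is fixed. We then transfer them to the separator.

### 3.1 Two lemmas on the integer lattice

A correlation matrix need not come from random signs. The first lemma shows that, up to scaling and rounding, any one of its coordinates can be realized as a sign.

**Lemma 3.1** *Let $Y=\begin{pmatrix}1&y^T\\y&Y'\end{pmatrix}$ be a correlation matrix indexed by $0,\dots,k$, and let $M\ge2$ be an integer. There are finitely supported distributions $\nu_1,\dots,\nu_k$ on $\mathbb Z^k$ such that, for $t\sim\nu_i$,*

$$\mathbb E\,t=My,\qquad \mathbb E\,tt^T=M^2Y'+\tfrac14I,\qquad \mathbb E\operatorname{sgn}t_i=y_i,\qquad \mathbb E\,(\operatorname{sgn}t_i)\,t=MY'_{:i}. \tag{1}$$

*Proof* Let $g_0,\dots,g_k$ be Gram vectors of $Y$. Fix $i$, and let $\zeta$ be a random sign with mean $y_i$. The assignment $g_0\mapsto1$, $g_i\mapsto\zeta$ preserves inner products, so it defines a linear isometry from $\operatorname{span}(g_0,g_i)$ into a space of random variables.

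Extend this isometry by sending an orthonormal basis of the orthogonal complement to independent uniform signs, independent of $\zeta$. Let $\xi_j$ be the image of $g_j$. The vector $\xi=(\xi_1,\dots,\xi_k)$ takes finitely many values and satisfies

$$\mathbb E\,\xi=y,\qquad\mathbb E\,\xi\xi^T=Y',\qquad\xi_i=\zeta.$$

Given $\xi$, round the coordinates of $M\xi$ independently. Write $M\xi_j=q+\theta$ with $q\in\mathbb Z$ and $|\theta|\le1/2$. Let $t_j$ equal $q-1$, $q$ or $q+1$ with respective probabilities

$$\tfrac12(\tfrac12-\theta)^2,\qquad \tfrac34-\theta^2,\qquad \tfrac12(\tfrac12+\theta)^2.$$

The conditional mean of $t_j$ is $M\xi_j$, and its conditional variance is $1/4$. Since $|t_i-M\zeta|\le1$, we have $\operatorname{sgn}t_i=\zeta$. The identities (1) follow. □

The distributions $\nu_i$ can differ in their higher moments. The next lemma changes their differences very slightly, in such a way that a random shift annihilates them.

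**Lemma 3.2** *Let $\Delta_1,\dots,\Delta_k:\mathbb Z^k\to\mathbb R$ be finitely supported and orthogonal to all polynomials of degree at most two. For every $\delta>0$, there are a distribution $p$ on $\mathbb Z^k$ with finite first moment and summable functions $h_1,\dots,h_k$ such that*

$$\|\Delta_i-h_i\|_*\le\delta,\qquad \sum_{a\in\mathbb Z^k}p(a)\,h_i(t+a)=0\quad\text{for all }t\in\mathbb Z^k. \tag{2}$$

*Proof* Use the Fourier transform $\hat f(\omega)=\int f(t)e^{-\mathrm i\omega\cdot t}dt$. Choose even real Schwartz functions $\rho$ and $\kappa$ on $\mathbb R^k$ as follows:

- $\rho\ge0$, $\int\rho=1$, and $\hat\rho$ is supported in $[-1,1]^k$;
- $\hat\kappa=1$ on $[-1,1]^k$, and $\hat\kappa$ is supported in $[-2,2]^k$.

For $\rho$, one may take the normalized square of a nonzero even real Schwartz function whose transform is supported in $[-1/2,1/2]^k$.

For $W\ge1$ and $t\in\mathbb Z^k$, put $p(t)=W^{-k}\rho(t/W)$ and $\kappa_W(t)=W^{-k}\kappa(t/W)$. By Poisson summation, their Fourier series on $[-\pi,\pi]^k$ equal $\hat\rho(W\omega)$ and $\hat\kappa(W\omega)$. Hence $p$ is a probability distribution with finite moments, and $\kappa_W*p=p$.

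Define $h_i=\Delta_i-\Delta_i*\kappa_W$. Then $h_i*p=0$. Since $p$ is even, this is the identity in (2).

It remains to estimate

$$(\Delta_i*\kappa_W)(t)=W^{-k}\sum_r\Delta_i(r)\,\kappa\big((t-r)/W\big).$$

Expand $\kappa$ to second order about $t/W$. The Taylor polynomial contributes zero, by the assumption on $\Delta_i$. The point $r$ ranges over a fixed finite set, and the third derivatives of $\kappa$ decay rapidly. Therefore

$$|(\Delta_i*\kappa_W)(t)|\le C\,W^{-k-3}(1+|t|/W)^{-k-3},$$

with $C$ independent of $W$ and $t$. As $1+|t|^2\le W^2(1+|t|/W)^2$, we obtain

$$\|\Delta_i*\kappa_W\|_*\le\frac CW\cdot W^{-k}\sum_{t\in\mathbb Z^k}(1+|t|/W)^{-k-1}=O(1/W).$$

A sufficiently large $W$ completes the proof. □

### 3.2 Hiding the lattice in a separator

Let $|S|=s$, distinguish a vertex $0\in S$, and put $\Omega=\{x\in\{-1,1\}^S:x_0=1\}$. For each $j\ne0$, the linear form $(x_0+x_j)/2$ takes the values $0$ and $1$ on $\Omega$.

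Let $B=2^b$ be such that $d=s-1-k(b+1)\ge1$. Name $d$ of these forms $u_1,\dots,u_d$. Name the others $u_{i,r}$, where $1\le i\le k$ and $0\le r\le b$. Define

$$\tau_i(x)=-Bx_0+\sum_{r=0}^b2^ru_{i,r}(x).$$

With $u=(u_1,\dots,u_d)$, the map $x\mapsto(u,\tau)$ identifies $\Omega$ with $\{0,1\}^d\times\{-B,\dots,B-1\}^k$. In particular,

$$|\Omega|=2^{s-1}=2^d(2B)^k. \tag{3}$$

For $a=(a_1,\dots,a_d)\in(\mathbb Z^k)^d$, define the linear map

$$L_a(x)=\tau(x)+\sum_{j=1}^du_j(x)\,a_j.$$

Its coefficients lie in $\frac12\mathbb Z$, and it maps $\Omega$ into $\mathbb Z^k$. Call $a$ *admissible* if $\sum_j\|a_j\|_\infty\le B/2$. In that case, the absolute coefficients of each coordinate of $L_a$ sum to at most $4B$. Also $\|L_a(x)\|_\infty\le3B/2$ on $\Omega$, so

$$1+|L_a(x)|^2\le3kB^2\qquad(x\in\Omega). \tag{4}$$

**Theorem 3.1** *Let $\nu_1,\dots,\nu_k$ be finitely supported distributions on $\mathbb Z^k$ with the same moments of degree at most two, and let $\eta>0$. There are constants $c,C,s_0>0$ with the following property. For all $s\ge s_0$ and $N\ge1$, one can choose $B\in[s,Cs]$ and a list of $N$ admissible vectors, with repetitions allowed, such that the following holds.*

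*If $\Psi$ is any linear space of functions on $\Omega$ that contains the constants and satisfies*

$$\dim\Psi\le c\,\frac{\min\{N,2^s\}}{s^{2k+8}}, \tag{5}$$

*then there are a vector $a$ in the list and distributions $\mu_1,\dots,\mu_k$ on $\Omega$ such that:*

- *(S1) every function in $\Psi$ has the same expectation under all the $\mu_i$;*
- *(S2) the law $\tilde\nu_i$ of $L_a$ under $\mu_i$ satisfies $\|\tilde\nu_i-\nu_i\|_*\le\eta$ for each $i$.*

*Proof* Choose $\delta>0$ with $4k\delta(1+\max_i\|\nu_i\|_*)\le\eta$. Apply Lemma 3.2 to $\Delta_i=\nu_i-\nu_1$, and put $H=\sum_i\|h_i\|_2^2$. These objects do not depend on $s$ or $N$.

Let $B$ be the least power of two that is at least $s\max\{1,4\sum_tp(t)\|t\|_\infty\}$. Take $s_0$ so large that, for $s\ge s_0$, we have $d\ge1$ and all the $\nu_i$ are supported in $\{\|t\|_\infty<B/2\}$.

For $f:\mathbb Z^k\to\mathbb R$ and $g:\Omega\to\mathbb R$, define

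$$f^a(x)=2^{-d}f(L_a(x)),\qquad \|g\|_a=\sum_{x\in\Omega}(1+|L_a(x)|^2)\,|g(x)|.$$

For fixed $u$, the map $\tau\mapsto L_a(u,\tau)$ is injective. Hence $\|f^a\|_a\le\|f\|_*$. If $a$ is admissible, the image of this map contains the support of each $\nu_i$. Then $\nu_i^a$ is a probability distribution on $\Omega$ under which $L_a$ has law $\nu_i$.

*Step 1: orthogonality.* Draw $a_1,\dots,a_d$ independently from $p$. View functions on $\Omega$ as vectors with the standard inner product, and put

$$G_a=\sum_{i=1}^kh_i^a(h_i^a)^T\succeq0.$$

Partition this matrix into blocks according to $u$. By the injectivity above, each diagonal block has trace at most $4^{-d}H$. Thus

$$\|G_a\|_F\le\operatorname{tr}G_a\le2^{-d}H. \tag{6}$$

Suppose that $u\ne u'$. After exchanging them if necessary, there is a $j$ with $u_j=1$ and $u'_j=0$. Then $h_i^a(u',\tau')$ does not depend on $a_j$. By (2), the average of $h_i^a(u,\tau)$ over $a_j$ is zero. So $\mathbb E\,G_a$ is block diagonal, and the bound on the traces gives

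$$\mathbb E\,G_a\preceq4^{-d}H\,I.$$

*Step 2: a list that works for every $\Psi$.* By Markov's inequality, $a$ is admissible with probability at least $1/2$. Therefore

$$\Sigma:=\mathbb E[G_a\mid a\text{ admissible}]\preceq2\cdot4^{-d}H\,I.$$

Draw $N$ independent vectors from this conditional distribution, and let $\bar G$ be the average of their matrices $G_a$. By (6), $\mathbb E\|\bar G-\Sigma\|_F^2\le4^{-d}H^2/N$. Fix a list for which $\|\bar G-\Sigma\|_F\le2^{-d}H/\sqrt N$.

Now let $\Psi$ be given. Write $D=\dim\Psi$, and let $P$ be the orthogonal projection onto $\Psi$. Since $\|P\|_F=\sqrt D$,

$$\operatorname{tr}(P\bar G)\le2^{-d}H\left(2D\,2^{-d}+\sqrt{D/N}\right).$$

For some $a$ in the list, $\operatorname{tr}(PG_a)=\sum_i\|Ph_i^a\|_2^2$ obeys the same bound. Fix this $a$. By (3), (4) and the Cauchy–Schwarz inequality,

$$\|Ph_i^a\|_a^2\le9k^2B^4\,|\Omega|\,\|Ph_i^a\|_2^2\le9k^2B^4(2B)^kH\left(\frac{4D(2B)^k}{2^s}+\sqrt{\frac DN}\right).$$

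By (5) and $B=O(s)$, the right side is at most $C'(c+\sqrt c)$, where $C'$ depends only on the $\nu_i$ and $\eta$. Choose $c$ so small that

$$\|Ph_i^a\|_a\le\delta\qquad\text{for all }i. \tag{7}$$

*Step 3: exact agreement.* Put $e_i=(\Delta_i-h_i)^a+Ph_i^a$. By (2) and (7), $\|e_i\|_a\le2\delta$. Moreover,

$$\nu_i^a-e_i=\nu_1^a+(I-P)h_i^a.$$

Thus the signed measures $\nu_i^a-e_i$ agree on $\Psi$. To make them nonnegative, add the same measure $\sum_j|e_j|$ to each. The results are $\nu_i^a+\gamma_i$, where

$$\gamma_i=\sum_j|e_j|-e_i\ge0,\qquad\|\gamma_i\|_a\le4k\delta.$$

These measures still agree on $\Psi$. Since $\Psi$ contains the constants, they have a common mass $T\in[1,1+4k\delta]$. The distributions $\mu_i=(\nu_i^a+\gamma_i)/T$ therefore satisfy (S1). Finally,

$$\|\tilde\nu_i-\nu_i\|_*\le\|\mu_i-\nu_i^a\|_a\le(1-1/T)\|\nu_i\|_*+4k\delta\le\eta,$$

which is (S2). □

## 4 Lower bounds on the number of linking variables

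### 4.1 The main theorem

We now embed an arbitrary instance in a block-arrow pattern. The embedding preserves the effect of dense cutting planes, while a small decomposition gains almost nothing over (SDR).

**Theorem 4.1** *Let $k\ge2$, let $Q^0$ be a symmetric matrix indexed by $0,\dots,k$, and let $\varepsilon>0$. There are $c,C>0$, depending only on $Q^0$ and $\varepsilon$, such that the following holds for all $s,N\ge1$. Let $\bar v$ be the bound of either*

- *(a) a linking system on $\mathcal A(k,s,1)$ of size at most $c\,2^s/s^{2k+8}$, or*
- *(b) a convex coupling with $m$ variables on $\mathcal A(k,s,N)$, where $m+s^2\le c\min\{N,2^s\}/s^{2k+8}$.*

*Then there are a matrix $Q$ with that pattern and an ordered set $J$ of $k+1$ vertices such that $\sum_{p,q}|Q_{pq}|\le Cs^2$ and:*

1. *$Q\cdot X\le Q^0\cdot X[J]$ for every $X\succeq0$;*
2. *$v(Q)=v(Q^0)$ and $v_{\rm SDR}(Q)=v_{\rm SDR}(Q^0)$;*
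3. *$\bar v(Q)\ge v_{\rm SDR}(Q)-\varepsilon$.*

*If $Q^0$ is integral, the entries of $Q$ have a common denominator at most $C$.*

By assertions 1 and 2, adding the single valid inequality $Q^0\cdot X[J]\le v(Q^0)$ makes (SDR) exact for $Q$.

*Proof* Write $Q^0=\begin{pmatrix}q_0&q^T\\q&Q'\end{pmatrix}$. Choose an integer $\lambda$ with $A=Q'+\lambda I\succeq0$. Choose an integer $M\ge2$ with $\operatorname{tr}A/(4M^2)\le\varepsilon/2$.

Let $Y$ be an optimal solution of (SDR) for $Q^0$, and take $\nu_1,\dots,\nu_k$ from Lemma 3.1. Define functions on $\mathbb Z^k$ by

$$F_0(t)=\frac{t^TAt}{M^2},\qquad F_i(t)=2(\operatorname{sgn}t_i)\left(q_i+\frac{(At)_i}{M}\right),\quad i=1,\dots,k.$$

There is a $C_0>0$ such that all of them are bounded in absolute value by $C_0(1+|t|^2)$.

Apply Theorem 3.1 with $\eta=\varepsilon/(2(k+1)C_0)$. Use a list of length $2^s$ in case (a), and of length $N$ in case (b). We may assume $s_0>M$. After decreasing $c$, neither (a) nor (b) can hold with $s<s_0$, so we may assume $s\ge s_0$.

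*Step 1: a feasible point of the decomposition.* In case (a), let $\Psi$ be the sum of the spaces $\Phi_e$, restricted to $\Omega$. Theorem 3.1 supplies $a$ and $\mu_1,\dots,\mu_k$. Let $z_i$ be the variable of the private vertex of $C_i$. On that clique, draw $x_S$ from $\mu_i$ and set

$$z_i=\operatorname{sgn}\big(L_a(x_S)_i\big). \tag{8}$$

By (S1), these distributions define a feasible point $X$.

In case (b), index the vertices of each $Z_i$ by the positions in the list. Extend each $x\in\Omega$ to a sign vector $\hat x$ on the whole graph, by applying (8) at each private vertex with its own vector $a$. Choose $w(x)\in\mathbb R^m$ such that $(\hat x\hat x^T[C_i],w(x))\in K_i$ for all $i$.

Let $\Psi$ be spanned by the constants, the products $x_px_q$ on $S$, and the coordinates of $w(x)$. Its dimension is at most $m+s^2$. Theorem 3.1 again supplies $a$ and $\mu_1,\dots,\mu_k$. By convexity,

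$$\big(\mathbb E_{\mu_i}\hat x\hat x^T[C_i],\ \mathbb E_{\mu_i}w\big)\in K_i.$$

By (S1), these pairs agree in the vector $w$ and in the entries indexed by $S$. They therefore define a feasible point $X$. Let $z_i$ be the variable in $Z_i$ at the chosen position of the list.

*Step 2: the objective.* In both cases, let $J$ consist of vertex $0$ followed by the vertices of $z=(z_1,\dots,z_k)$. Abbreviate $L_a(x_S)$ to $L$. Define $Q$ by the identity of quadratic forms

$$x^TQx=\begin{pmatrix}x_0\\z\end{pmatrix}^TQ^0\begin{pmatrix}x_0\\z\end{pmatrix}-\left(z-\frac LM\right)^TA\left(z-\frac LM\right). \tag{9}$$

Expanding gives

$$x^TQx=q_0x_0^2-\lambda|z|^2+\sum_{i=1}^k2z_i\left(q_ix_0+\frac{(AL)_i}{M}\right)-\frac{L^TAL}{M^2}. \tag{10}$$

There is no term $z_iz_j$ with $i\ne j$, so $Q$ has the required pattern. The coefficient bound on $L_a$ gives total weight $O(B^2)=O(s^2)$. If $Q^0$ is integral, so is $4M^2Q$. Since $A\succeq0$, assertion 1 follows from (9).

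*Step 3: the optimum and the semidefinite bound.* Assertion 1 gives $v(Q)\le v(Q^0)$ and $v_{\rm SDR}(Q)\le v_{\rm SDR}(Q^0)$.

For the reverse inequalities, let $x_0=1$ and $z\in\{-1,1\}^k$. Choose the point of $\Omega$ with $u=0$ and $\tau=Mz$, which exists because $M<B$. Each binary digit of $\tau_i+B$ depends only on $z_i$. Hence each coordinate of $x_S$, as a function of $z$, is one of $\pm x_0,\pm z_1,\dots,\pm z_k$. Set any unused variables equal to $x_0$.

We have described a substitution $x=\Pi\binom{x_0}{z}$ in which every row of $\Pi$ is a signed coordinate vector. It satisfies $L=Mz$ at all the points just considered. These points span $\mathbb R^{k+1}$, so $L=Mz$ holds identically. Thus (9) gives $\Pi^TQ\Pi=Q^0$. The map $Y\mapsto\Pi Y\Pi^T$ preserves both cut matrices and correlation matrices. Assertion 2 follows.

*Step 4: the value of the feasible point.* By (8) and (10), the point from Step 1 has value

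$$Q\cdot X=q_0-\lambda k+\sum_{i=1}^k\mathbb E_{\tilde\nu_i}F_i-\mathbb E_{\tilde\nu_1}F_0.$$

By (S2), replacing each $\tilde\nu_i$ by $\nu_i$ changes this expression by at most $(k+1)C_0\eta=\varepsilon/2$. By (1), the expression after replacement equals

$$q_0-\lambda k+2q^Ty+2A\cdot Y'-A\cdot Y'-\frac{\operatorname{tr}A}{4M^2}=Q^0\cdot Y-\frac{\operatorname{tr}A}{4M^2}.$$

Hence $Q\cdot X\ge v_{\rm SDR}(Q^0)-\varepsilon$, which proves assertion 3. □

*Remark 4.1* Both terms in $\min\{N,2^s\}$ are needed. Lemma 2.2 gives an exact coupling with $2^{s-1}$ variables. Also, our objectives have no entries between distinct private vertices. For such objectives, one can instead share all $kNs$ entries between $S$ and the private vertices, and impose the exact convex hull inside $K_1$.

### 4.2 Consequences for dense relaxations

A *hereditary strengthening* of (SDR) is a family $R=(R_n)$ of closed convex sets of $n\times n$ correlation matrices. It must contain all cut matrices and be closed under relabeling and under taking principal submatrices. Its bound is denoted by $v_R$. It is *strict* if it omits some correlation matrix. Imposing any one valid inequality on all tuples of vertices gives a hereditary strengthening.

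**Corollary 4.1** *Let $R$ be a strict hereditary strengthening of (SDR). There are $k\ge2$ and $c>0$ such that, for all $s,N\ge1$:*

- *every linking system on $\mathcal A(k,s,1)$ with $v_\Phi\le v_R$ for all objectives on that pattern has size greater than $c\,2^s/s^{2k+8}$;*
- *every convex coupling on $\mathcal A(k,s,N)$ with $v_K\le v_R$ for all objectives on that pattern satisfies $m+s^2>c\min\{N,2^s\}/s^{2k+8}$.*

*Proof* Suppose that $R_{k+1}$ omits a correlation matrix. Then $k\ge2$, since correlation matrices of order at most two are convex combinations of cut matrices. By separation, there is a $Q^0$ with $v_R(Q^0)<v_{\rm SDR}(Q^0)$.

Apply Theorem 4.1 with $\varepsilon$ equal to half this difference. A decomposition violating the stated bound would have an objective $Q$ with

$$v_R(Q)\le v_R(Q^0)<v_{\rm SDR}(Q^0)-\varepsilon\le\bar v(Q).$$

Here the first inequality follows from assertion 1 and heredity. This is a contradiction. □

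For triangle inequalities, two cliques suffice. This makes the bound applicable to every pattern. Let $v_\triangle$ denote the bound of (SDR) with all triangle inequalities.

**Corollary 4.2** *For every $\varepsilon\in(0,1)$, there is a $c>0$ with the following property. Let $\Phi$ be a linking system on any connected chordal graph $\mathcal G$. If some separator $S_e$ of size $s$ has $\dim\Phi_e\le c\,2^s/s^{12}$, then there is a $Q\in\mathbb S(\mathcal G)$ with*

$$v(Q)=v_\triangle(Q)=-1,\qquad v_{\rm SDR}(Q)=0,\qquad v_\Phi(Q)\ge-\varepsilon.$$

*Proof* Take $k=2$, and let $Q^0$ be the matrix of $-(x_0+z_1+z_2)^2$. Then $v(Q^0)=-1$. Three unit vectors with sum zero show that $v_{\rm SDR}(Q^0)=0$. The inequality $Q^0\cdot X[J]\le-1$ is a triangle inequality.

Let $e=[C_1,C_2]$. Choose one vertex from $C_1\setminus C_2$ and one from $C_2\setminus C_1$. Together with $S_e$, they induce $\mathcal A(2,s,1)$. Apply Theorem 4.1(a) with the space $\Phi_e$, and extend $Q$ by zeros.

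Deleting $e$ divides the clique tree into two parts, whose vertex sets meet exactly in $S_e$. Extend each of the two distributions from Theorem 4.1 to its part, by setting all further variables to $1$. Give each clique the marginal of the distribution on its part. The linking constraints at $e$ hold by construction. At every other edge, the two separator marginals are identical. Hence $v_\Phi(Q)\ge-\varepsilon$. □

Together with Lemma 2.2, this determines the dimension needed at each separator up to a polynomial factor. Matching $v_\triangle$ takes nearly as many separator functions as solving (MC) exactly.

The *dense Lasserre bound of order $r$* is the infimum of the numbers $\beta$ for which $\beta-x^TQx$ agrees on $\{-1,1\}^n$ with a sum of squares of polynomials of degree at most $r$. In the *sparse* bound, each polynomial may use the variables of only one clique.

**Corollary 4.3** *Let $\varepsilon\in(0,1)$, and let $s$ be sufficiently large in terms of $\varepsilon$. Every connected chordal pattern with a separator of size $s$ supports an objective with optimum $-1$ and semidefinite bound $0$ such that:*

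- *the dense Lasserre bound of order two equals $-1$;*
- *the sparse Lasserre bound of order $r$ is at least $-\varepsilon$ whenever $2r\le s/2-3\sqrt{s\ln s}$.*

*Proof* Let $r$ be the largest such order. At each separator, use the space of polynomials of degree at most $2r$. By Hoeffding's inequality, its dimension at the given separator is at most $2^ss^{-18}$. Thus Corollary 4.2 applies for large $s$.

The resulting clique distributions assign one consistent value to each multilinear monomial of degree at most $2r$ that is supported in a clique. The corresponding linear functional is nonnegative on every square allowed in a sparse certificate. Applying it to a certificate gives $\beta\ge-\varepsilon$.

On the other hand, (9) writes $-1-x^TQx$ on the cube as a positive semidefinite form plus $g=(x_0+z_1+z_2)^2-1$. The function $g$ takes only the values $0$ and $8$, so $g=g^2/8$. This is a dense certificate of order two. □

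## 5 A loss proportional to the total weight

Theorem 4.1 gives a constant loss on instances of total weight $O(s^2)$. With large cliques, the loss can also be a constant fraction of the total weight. The construction uses an expanding Cayley graph, obtained by the random choice of [2].

**Theorem 5.1** *Let $d\ge1$, $s=8d+1$ and $N=s2^d$. For every convex coupling with $m$ variables on $\mathcal A(2,s,N)$, there is a matrix $Q\preceq0$ with that pattern and with $\sum_{p,q}|Q_{pq}|\le80$, such that the dense Lasserre bound of order eight is at most $-1$, while*

$$v_K(Q)\ge-8\sqrt{(m+s^2)/2^d}.$$

*Proof* Let $\Gamma=\mathbb F_2^d$. Choose $y_1,\dots,y_{8d}\in\Gamma$ such that the average of $\chi(y_j)$ is at most $1/2$ for every nontrivial character $\chi$. By Hoeffding's inequality, a random choice fails with probability at most $2^de^{-d}<1$.

Let $S=\{0,1,\dots,8d\}$. The private variables of clique $i$ are $f_i(g)$ and $b_i(g,j)$, for $g\in\Gamma$ and $1\le j\le8d$. Put

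$$D_i(g,j)=\big(f_i(g)+f_i(g+y_j)+x_j-x_0-2b_i(g,j)\big)^2.$$

If $f_i(g)f_i(g+y_j)x_jx_0=1$, then one choice of $b_i(g,j)$ makes $D_i(g,j)=0$. Otherwise $D_i(g,j)\ge4$.

For $y\ne0$, define $Q_y$ using uniform averages over $g$ and $j$:

$$-x^TQ_yx=\mathbb E_{g,j}\big[D_1(g,j)+D_2(g,j)\big]+\mathbb E_g\big[(f_1(g)-f_1(g+y))^2+(f_2(g)+f_2(g+y))^2\big].$$

Then $Q_y\preceq0$, and its total weight is at most $2\cdot36+2\cdot4=80$.

*The dense bound.* Put $F=f_1f_2$. On sign vectors,

$$D_1(g,j)+D_2(g,j)\ge(F(g)-F(g+y_j))^2,$$

$$(f_1(g)-f_1(g+y))^2+(f_2(g)+f_2(g+y))^2\ge(F(g)+F(g+y))^2.$$

Indeed, each left side is either zero or at least four, and if it is zero then so is the right side. Each inequality involves at most eight variables. Its slack is therefore the square of a polynomial of degree at most eight on the cube.

Write $\hat F(\chi)=\mathbb E_gF(g)\chi(g)$, which is a quadratic polynomial. By Parseval's identity, the averaged right sides sum to

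$$\sum_\chi\Big(2-2\,\mathbb E_j\chi(y_j)+(1+\chi(y))^2\Big)\hat F(\chi)^2.$$

Every coefficient is at least one, and $\sum_\chi\hat F(\chi)^2=1$ on the cube. Hence $-1-x^TQ_yx$ has a dense certificate of order eight.

*The decomposed bound.* For each character $\chi$, define a sign vector $x^\chi$ by $x_0=1$, $x_j=\chi(y_j)$ and $f_1=f_2=\chi$. Choose the $b_i$ so that all the $D_i$ vanish. Let $w(\chi)$ be a linking vector for this cut.

Give the set of characters the uniform probability measure. Let $\Psi$ be the space of functions of $\chi$ spanned by the constants, the products $x_p^\chi x_q^\chi$ on $S$, and the coordinates of $w(\chi)$. Let $P$ be the orthogonal projection onto $\Psi$.

The functions $e_y(\chi)=\chi(y)$ form an orthonormal basis, and $Pe_0=e_0$. Thus some $y\ne0$ satisfies

$$\|Pe_y\|_2^2\le\frac{\dim\Psi-1}{2^d-1}\le\frac{\dim\Psi}{2^d}\le\frac{m+s^2}{2^d}=:\delta^2.$$

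Put $\psi=Pe_y$, which has mean zero. The two functions

$$1+e_y+|\psi|-\psi\qquad\text{and}\qquad1-e_y+|\psi|+\psi$$

are nonnegative and have the same mean $1+\mathbb E|\psi|$. Their difference is orthogonal to $\Psi$. Normalize them to distributions $\mu_1$ and $\mu_2$. Averaging the cuts $x^\chi$ under $\mu_i$ on clique $i$ gives a feasible point of the coupling.

The event $\chi(y)=-1$ has $\mu_1$-probability at most $\mathbb E|\psi|\le\delta$. Likewise, the event $\chi(y)=1$ has $\mu_2$-probability at most $\delta$. Each event costs four in the objective of its clique, and there is no other cost. Hence $v_K(Q_y)\ge-8\delta$. □

## 6 Conclusions

We have studied how much the cliques of a chordal pattern must share in order to retain the strength of dense max-cut relaxations. For linking variables chosen before the objective, (SDR) needs $O(s^2)$ of them at a separator of size $s$. Every strict hereditary strengthening needs $2^s/\mathrm{poly}(s)$ on suitable block-arrow patterns, and $2^{s-1}$ per separator already give exactness. For triangle inequalities, the lower bound holds at every separator of every chordal pattern. So the loss caused by restricting cutting planes to cliques, noted in [15], cannot be removed for all objectives by stronger clique constraints or by a subexponential number of shared variables.

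These are asymptotic worst-case results, and they do not predict performance on the random instances of [15]. We have not determined whether a loss proportional to the total weight already occurs against (SDR) with triangle inequalities.
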